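\documentclass{article}

\usepackage[margin=1.1in]{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newcommand{\Pcal}{\mathcal P}
\newcommand{\X}{\mathcal X}
\newcommand{\eps}{\varepsilon}
\newcommand{\Gap}{\mathsf G}
\newcommand{\Cost}{\mathsf Q}
\newcommand{\E}{\mathbb E}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\title{Conditional Queries in Bounded Rounds:\\The Value of Each Round of Interaction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An evaluator can often afford a few batches of tests but not a fully sequential session. We study this constraint for hypothesis testing with conditional queries on $N$ outcomes. \citet{xu2026} proved that a single batch loses a factor $\Theta(N^2)$ against a fully adaptive tester, in the worst case and at fixed error. We determine the loss for every number $r\le N$ of batches: it is $N^{1+1/r}/r$ up to polylogarithmic factors in $N$. For two and three batches it is $\Theta(N^{3/2})$ and $\Theta(N^{4/3})$, with no logarithms. We also find the dependence on the adaptive budget $T$. For $T$ at least of order $r\log^2N$, the hardest problem solvable with $T$ adaptive queries takes $\widetilde\Theta(N^{1+1/r}T^{1/r}+NT/r)$ queries in $r$ batches. For each fixed $r$, the first term is exact up to constants over a polynomial range of $T$. The upper bounds simulate the whole transcript of an arbitrary adaptive policy, uniformly over full-support distributions. The lower bounds allow queries to arbitrary events.
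\end{abstract}

\section{Introduction}

Between a fixed test suite and a fully interactive evaluation lies a common compromise. The evaluator runs a batch of tests, inspects the results, and designs the next batch. Tests within a batch can run in parallel, so the number of batches, or \emph{rounds}, measures the delay caused by interaction. How much of the benefit of interaction does a second round recover? How many rounds are needed to recover nearly all of it?

We ask these questions in the conditional-query model. The unknown is a full-support distribution $P$ on $N$ outcomes. A query names an event $A$ and returns a draw from $P(\cdot\mid A)$, and the task is to decide which of two given classes contains $P$. \citet{xu2026} settled the case of one round. Any $T$ adaptive queries can be simulated to within total variation $\rho$ by $O(N^2(T+\log(1/\rho)))$ non-adaptive ones, and some problem with constant $T$ needs $\Omega(N^2)$. That problem is solved by a constant number of queries in two rounds. These results therefore leave the two-round gap anywhere between a constant and $N^2$. They also do not show that the factor $N^2$ persists when $T$ is large.

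Conditional sampling was introduced by \citet{chakraborty2013} and \citet{canonne2015}. Limited adaptivity has been studied for specific tasks such as identity and equivalence testing \citep{kamath2019,chakraborty2024,kamath2026}, and \citet{canonne2017} prove a round hierarchy for property testing. \citet{chierichetti2026} learn all conditional laws of $P$ to fixed accuracy with $\Theta(N\log N)$ adaptive or $\widetilde\Theta(N^2)$ non-adaptive queries. We borrow two ideas from them: grouping approximately sorted outcomes around centers, and building hard instances from pairs at widely separated scales. Our exponent $1+1/r$ is that of randomized sorting in $r$ rounds \citep{alon1986,alon1988}; see \citet{trevisan2023} for sorting in rounds with unreliable comparisons. Sorting bounds do not by themselves give our results. A simulator must produce samples from events that it does not know in advance. A hard instance must force much of the work of sorting on a bounded-round tester, although an adaptive tester solves it with very few queries. We know of no earlier determination of the worst-case gap for any $r\ge2$.

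We prove the following, stated formally in Theorem~\ref{thm:main}.
\begin{itemize}
\item \textbf{The gap for every number of rounds.} For $1\le r\le N$, the worst-case ratio of $r$-round to adaptive query complexity is $\widetilde\Theta(N^{1+1/r}/r)$. It is $O(N^{1+1/r})$ for each fixed $r$ and $\Theta(N^{1+1/r})$ for $r\le3$. The case $r=1$ is Xu's theorem.

\item \textbf{A bounded-round simulation of any adaptive policy.} For $r\le N$, every $T$-query policy can be simulated in $r$ rounds with $\widetilde O(N^{1+1/r}T^{1/r}+NT/r)$ queries. A second round thus improves the dependence on both parameters, from $N^2T$ to about $N^{3/2}\sqrt T$ when $T\le N$.

\item \textbf{Lower bounds in all three parameters.} Both terms are necessary up to polylogarithmic factors once $T$ is at least of order $r\log^2N$. For fixed $r\ge2$, the bounds agree up to constants from $T$ of order $\log N$ to any power of $N$ below $N^{1/(r-1)}$. For $r=1$, the cost is $\Theta(N^2T)$ for every $T$ above a constant.
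\end{itemize}

Each of the first few rounds therefore saves a polynomial factor. Logarithmically many rounds bring the gap down to about $N$, and a polylogarithmic gap requires nearly $N$ rounds.

\section{Problem Setup}
\label{sec:setup}

\paragraph{Hypotheses and queries.}
We use the model of \citet{xu2026}. Let $|\X|=N$, and let $\Pcal_0,\Pcal_1$ be nonempty sets of full-support distributions on $\X$. Querying a nonempty $A\subseteq\X$ yields an independent sample from $P_A:=P(\cdot\mid A)$. The error of a tester is the supremum, over $b\in\{0,1\}$ and $P\in\Pcal_b$, of the probability that its output is not $b$.

\paragraph{Bounded-round testers.}
An \emph{$r$-round} procedure submits at most $r$ batches of queries. The size and contents of a batch may depend on private randomness and on the responses to earlier batches. Its budget bounds the total number of queries on every execution. Fix $\eps\in(0,1/2)$. Let $T_r^\star(\Pcal_0,\Pcal_1)$ be the least budget at which the infimum of the error over $r$-round testers is at most $\eps$. Define $T^\star_{\rm ad}$ in the same way with no limit on rounds.

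\paragraph{Worst-case cost and the $r$-round gap.}
Put
\[
\Cost_{N,r}(T):=\sup\bigl\{T_r^\star(\Pcal_0,\Pcal_1):T^\star_{\rm ad}(\Pcal_0,\Pcal_1)\le T\bigr\},
\qquad
\Gap_{N,r}:=\sup_{T\ge1}\frac{\Cost_{N,r}(T)}{T}.
\]
Equivalently, $\Gap_{N,r}$ is the supremum of $T_r^\star/T^\star_{\rm ad}$ over class pairs with $T^\star_{\rm ad}<\infty$, so $\Gap_{N,1}$ is Xu's gap. Implicit constants depend only on the displayed subscripts. A tilde hides an absolute power of $\log N$, and no dependence on $r$ or $T$.

\begin{theorem}[Round--query tradeoff]
\label{thm:main}
For every $\eps\in(0,1/2)$ there is a constant $C$ with the following properties.
\begin{enumerate}
\item[(a)] If $N\ge C$, $1\le r\le N$ and $T\ge Cr\log^2N$, then
\[
\Cost_{N,r}(T)=\widetilde\Theta_\eps\Bigl(N^{1+1/r}T^{1/r}+\frac{NT}{r}\Bigr),
\qquad
\Gap_{N,r}=\widetilde\Theta_\eps\Bigl(\frac{N^{1+1/r}}{r}\Bigr).
\]
\item[(b)] Fix $r\ge1$ and $\alpha\in(0,1)$, and let $N$ be sufficiently large. If $T\ge Cr\log N$ and $T^{r-1}\le N^{1-\alpha}$, then
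\[
\Cost_{N,r}(T)=\Theta_{\eps,r,\alpha}\bigl(N^{1+1/r}T^{1/r}\bigr).
\]
For $r\le3$, the condition $T\ge Cr\log N$ can be weakened to $T\ge C$.
\item[(c)] For $r\le3$, $\Gap_{N,r}=\Theta_\eps(N^{1+1/r})$. For each fixed $r\ge4$, the gap is $O_{\eps,r}(N^{1+1/r})$ and $\Omega_{\eps,r}\bigl(N^{1+1/r}/(\log N)^{1-1/r}\bigr)$.
\end{enumerate}
\end{theorem}

\section{Bounded-Round Simulation of Adaptive Queries}
\label{sec:upper}

A one-round simulator prepares for every pair of outcomes because it does not know which pairs have comparable mass. Our simulator spends $r-1$ rounds sorting the outcomes approximately into buckets of typical size $W$. In the last round it collects about $NW$ samples per adaptive query, and from these it produces exact conditional samples offline. The sorting is paid for only once, and balancing the two costs gives the factor $T^{1/r}$.

\begin{theorem}[Bounded-round transcript simulation]
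\label{thm:upper}
Let $N\ge2$, $T\ge1$, $\rho\in(0,1)$ and $\lambda:=\log(e/\rho)$. For every randomized adaptive policy with $T$ queries, there is an $r$-round procedure whose output is within total variation $\rho$ of the policy's transcript under every full-support $P$, with the following budget.
\begin{enumerate}
\item[(i)] For $r\ge2$ and any $W\in[2,N]$,
\[
O\Bigl(\lambda^2\,rN\Bigl(\frac NW\Bigr)^{1/(r-1)}\frac{\log N}{\log W}+N(W+\log^2N)(T+\lambda)\Bigr).
\]
\item[(ii)] For $r\ge2\lceil\log_2N\rceil+4$,
\[
O_\rho\bigl((N+NT/r)\log^2N+T\log N\bigr).
\]
\end{enumerate}
\end{theorem}

We prove (i) here and (ii) in Appendix~\ref{app:many}.

\paragraph{Construction.}
The sorting rounds produce the following object. An \emph{$R$-scaffold} for $P$ consists of a partition of $\X$ into \emph{levels} $E_0,\dots,E_k$, a \emph{bucket} $B_j\subseteq E_j$ for each $j$, and a \emph{hub} $c_j\in E_j\setminus B_j$ for each $j\ge1$. Buckets may be empty, and $B_0=E_0$. Write $D_j:=(E_0\cup\dots\cup E_j)\setminus B_j$. We require, for all $j\ge1$ and $i\le j$,
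\begin{equation}
\label{eq:scaffold}
P(x)\ge P(c_j)/R\quad(x\in E_j),
\qquad
P(x)\le R\,2^{i-j}P(c_j)\quad(x\in E_i\cap D_j).
\end{equation}
Masses within a bucket may still differ by arbitrarily large factors. The known numbers $m_j:=R\sum_{i\le j}2^{i-j}|E_i|$ satisfy
\begin{equation}
\label{eq:m}
P(D_j)\le m_jP(c_j),\qquad m_j\ge|B_j|+1,\qquad \sum_{j\ge1}m_j\le2RN.
\end{equation}
The \emph{level of an event} $A$ is the largest $j$ with $A\cap E_j\ne\varnothing$.

For each level, Step~3 specifies a list of queries, which together with its responses we call a \emph{packet}. The simulator learns a scaffold in $r-1$ rounds and collects $O(T+\lambda)$ independent packets per level in round $r$. It then runs the policy offline and answers each event from unused packets of that event's level. If no scaffold is returned or the packets run out, it outputs an arbitrary transcript.

\paragraph{Step 1: learn a scaffold.}

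\begin{lemma}[Learning a scaffold]
\label{lem:scaffold}
Let $\rho\in(0,1)$ and $\lambda=\log(e/\rho)$.
\begin{enumerate}
\item[(i)] Let $s\ge1$ and $2\le W\le N$. An $s$-round procedure with $O(\lambda^2sN(N/W)^{1/s}\log N/\log W)$ pair queries returns an $R$-scaffold with probability at least $1-\rho$, for a known $R=O(\sqrt W)$. Anything it returns satisfies $\sum_j|B_j|^2\le13NW$.
\item[(ii)] A procedure with $\lceil\log_2N\rceil+1$ rounds and $O(\lambda^2N\log^2N)$ pair queries returns, with probability at least $1-\rho$, an $R$-scaffold whose buckets are all empty, for an absolute constant $R$.
\end{enumerate}
\end{lemma}

The proof, in Appendix~\ref{app:scaffold}, uses a truncated quicksort. Most comparisons need to be correct only when two masses differ by a factor of order $W^{1/8}$. When $W$ is a power of $N$, constantly many repetitions then suffice, which is why Theorem~\ref{thm:main}(b) loses no logarithm.

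\paragraph{Step 2: three samplers for one level.}
Fix an event $A$ of level $j\ge1$ and drop the subscript $j$. Put
\[
H:=A\cap B,\qquad w:=|B|+1,\qquad u(S):=P(S)/P(c).
\]
Then $A\subseteq H\cup D$, $u(A)\ge1/R$ and $u(D)\le m$. Call a sampler \emph{proportional} if, for some $\kappa\ge0$, it outputs each $y\in A$ with probability $\kappa P(y)$ and otherwise fails. We describe three samplers whose queries do not depend on $A$. Each is always proportional, and each is useful on a different range of $u(A)$.

\medskip\noindent\emph{Sampler I$(\theta)$: compare with the hub.}
For an integer $\theta\ge1$, take $4\theta$ samples from $\{x,c\}$ for every $x\in B$, and $\lceil4m\rceil$ samples from $D$. Form the groups $G=\{x\}$ for $x\in H$, with source $S=\{x,c\}$, and the group $G=(A\cap D)\setminus\{c\}$, with source $S=D$. For each group, scan the samples of its source. On seeing $c$, stop and return $c$. On seeing $y\in G$, stop and return $y$ with probability $1/\theta$. Return nothing if the samples run out.

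If one scan returns $y\ne c$ and all the others return $c$, output $y$. If all scans return $c$ and $c\in A$, output $c$ with probability $1/\theta$. Otherwise fail.

Let $z_G$ be the probability that the scan for $G$ returns $c$. It returns $y\in G$ with probability $z_Gu(y)/\theta$. Hence every $y\in A$ is output with probability $(u(y)/\theta)\prod_Gz_G$. Let $f_G$ be the probability that the scan returns nothing. Then $z_G(1+u(G)/\theta)=1-f_G$. For a scan of $n$ samples, Bernoulli's inequality gives
\[
f_G\le\bigl(1-1/u(S)\bigr)^n\le(u(S)-1)/n.
\]
If $u(A)\le\theta$, it follows that $\sum_Gf_G\le\frac14+\frac14$ and $\prod_Gz_G\ge\frac12e^{-u(A)/\theta}$. Thus
\begin{equation}
\label{eq:I}
u(A)\le\theta\quad\Longrightarrow\quad\Pr(\text{success})\ge\frac{u(A)}{2e\theta}.
\end{equation}

\medskip\noindent\emph{Sampler II: compare with $D$.}
Take one sample from $\{x\}\cup D$ for every $x\in B$, and one from $D$. Call $x\in H$ a winner if its query returned $x$. If there is exactly one winner, output it. If there is none, output the sample from $D$ provided it lies in $A$. Otherwise fail. Every $y\in A$ is output with probability
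\[
\frac{u(y)}{u(D)}\prod_{x\in H}\Bigl(1+\frac{u(x)}{u(D)}\Bigr)^{-1},
\]
so
\begin{equation}
\label{eq:II}
u(A)\le2u(D)\quad\Longrightarrow\quad\Pr(\text{success})\ge e^{-2}u(A)/m.
\end{equation}

\medskip\noindent\emph{Sampler III: couple from the past.}
This is the pairwise sampler of \citet{fotakis2022}, based on \citet{propp1996} and analyzed as in \citet{xu2026}, with $D$ treated as one outcome. Call $D$ and the singletons of $B$ \emph{blocks}, and let $M=\binom w2$. Query $4M$ independent, uniformly chosen unions of two blocks, and take one further sample from $D$.

Let $\Omega$ be the set of blocks inside $H\cup D$, and let $\mu$ be the law on $\Omega$ proportional to mass. A query whose two blocks are in $\Omega$ defines the map of $\Omega$ that sends both to the block containing the response and fixes the rest. Other queries define the identity. Each such random map preserves $\mu$, since it resamples from $\mu$ conditioned on two states. Let $F$ be the composition of the $4M$ maps. While the image has $i$ states, the next map merges two of them with probability $\binom i2/M$. Since $\sum_{i\ge2}M/\binom i2=2M$, Markov's inequality shows that $F$ is constant with probability at least $1/2$.

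The sampler reads independent copies $F_1,F_2,\dots$ from successive packets up to the first constant one, $F_\tau$. The value of $F_1\circ\dots\circ F_\tau$ has law $\mu$. Indeed, for an independent $X\sim\mu$, the variable $F_1\circ\dots\circ F_n(X)$ has law $\mu$ and equals this value whenever $n\ge\tau$. If the value is the block $D$, replace it by the further sample from the first packet. This gives a draw from $P_{H\cup D}$, which we output if it lies in $A$. Hence
\begin{equation}
\label{eq:III}
u(A)\ge2u(D)\quad\Longrightarrow\quad\Pr(\text{success})\ge2/3.
\end{equation}

\paragraph{Step 3: one packet serves every event of its level.}
A packet contains separate data for
\begin{itemize}
\item $\lceil R\rceil$ copies of Sampler I$(1)$;
\item one copy of Sampler I$(\theta)$ for each power of two $1\le\theta\le2w$;
\item $\lceil m/w\rceil$ copies of Sampler II;
\item one map $F$ and the further sample for Sampler III.
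\end{itemize}
An \emph{attempt} runs all these samplers on the next unused packet, with Sampler III reading later packets as needed. It returns the first output in the listed order. The samplers are independent and proportional, so the attempt is proportional. By \eqref{eq:I}--\eqref{eq:III}, the four items give the following lower bounds on its success probability.
\begin{center}
\begin{tabular}{cccc}
\hline
$1/R\le u(A)\le1$ & $1\le u(A)\le w$ & $w\le u(A)\le2u(D)$ & $u(A)\ge2u(D)$\\
\hline
$1-e^{-1/(2e)}$ & $1/(4e)$ & $1-e^{-1/e^{2}}$ & $2/3$\\
\hline
\end{tabular}
\end{center}
These cases are exhaustive, and every entry exceeds $1/11$. At level $0$ we use only Sampler III, with the singletons of $B_0$ as blocks, and it always succeeds.

A packet of level $j\ge1$ has $O(w^2+m(R+\log N))$ queries, and one of level $0$ has $O(|B_0|^2)$. By \eqref{eq:m} and Lemma~\ref{lem:scaffold}(i), one packet for every level costs
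\begin{equation}
\label{eq:packet}
O\bigl(NW+RN(R+\log N)\bigr)=O\bigl(N(W+\log^2N)\bigr).
\end{equation}

\paragraph{Step 4: simulate the transcript.}
Apply Lemma~\ref{lem:scaffold}(i) with $s=r-1$ and failure probability $\rho/2$, and condition on a valid scaffold. Suppose first that packets are unlimited. Answer each event by repeating attempts until one succeeds. Whether a packet is read is decided before it is inspected, so the unread packets stay independent of the past, as in read-once coupling from the past \citep{wilson2000}. Each response therefore has conditional law exactly $P_A$, and the transcript has the correct law.

Each attempt succeeds with conditional probability at least $1/11$. Each packet read ends the current attempt with conditional probability at least $1/2$. By two Chernoff bounds, $O(T+\lambda)$ packets in total suffice except with probability $\rho/2$. We collect this many for every level. The actual and unlimited runs agree unless the packets run out, so the total variation error is at most $\rho$. Lemma~\ref{lem:scaffold}(i) and \eqref{eq:packet} give the budget in Theorem~\ref{thm:upper}(i). \qed

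\medskip
The trivial scaffold $E_0=\X$ needs no learning. With it, the same argument gives Xu's one-round bound $O(N^2(T+\lambda))$.

\paragraph{The upper bounds in Theorem~\ref{thm:main}.}
If $T^\star_{\rm ad}\le T$, some $T$-query tester has error at most $(\eps+1/2)/2$. A majority vote over $O_\eps(1)$ runs has error at most $\eps/2$, and we simulate it with $\rho=\eps/2$. So the budgets above bound $\Cost_{N,r}(T)$ up to factors depending on $\eps$. This covers $r=1$.

Let $r\ge2$, $X:=N(NT)^{1/r}$ and $Y:=NT/r$. The choice $W=\max\{2,(N/T^{r-1})^{1/r}\}$ gives $(N/W)^{1/(r-1)}\le(NT)^{1/r}$ and $NWT\le X+2NT$. Hence
\begin{equation}
\label{eq:few}
\Cost_{N,r}(T)=O_\eps\Bigl(rX\frac{\log N}{\log W}+NT\log^2N\Bigr).
\end{equation}
Under the hypotheses of (b), $W\ge N^{\alpha/r}$ and $NT\le XN^{-\alpha/r}$, so \eqref{eq:few} is $O_{\eps,r,\alpha}(X)$. For (c), take $W=\max\{2,N^{1/r}\}$ instead, which gives $O_{\eps,r}(N^{1+1/r}T)$ for all $T$.

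For (a), use \eqref{eq:few} when $r<2\lceil\log_2N\rceil+4$ and Theorem~\ref{thm:upper}(ii) otherwise. Both give $O_\eps((X+Y)\log^3N)$ for all $T\ge1$ and $r\le N$. Finally, $\Cost_{N,r}(T)\le T$ for $T\le r$, while $(X+Y)/T\le3N^{1+1/r}/r$ for $T>r$. This bounds the gap. \qed

\section{Matching Lower Bounds}
\label{sec:lower}

Xu's hard family places the label in one hidden pair and stores the name of that pair where it is easy to read. Against $r$ rounds, the name must be hidden too, and the pair must survive $r$ rounds of searching. We hide the name at the end of a chain of pointers, the standard device for separating rounds \citep{nisan1993,canonne2017}. We hide the pair among many tied pairs in a random order.

\paragraph{Heights and layers.}
Throughout, $\gamma:=(1/2-\eps)/20$. An \emph{instance} gives each outcome a real \emph{height} $a(x)$ and a positive \emph{multiplier} $v(x)$, which is $1$ unless stated otherwise. A query returns one of its highest elements, with probability proportional to $v$.

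This is the limit as $L\to\infty$ of conditional sampling from the full-support law $P(x)\propto v(x)L^{a(x)}$. For a finite family of instances and a fixed budget, couple the two models query by query. For large $L$, the error of every tester changes by at most $\min\{\gamma,\eps/2\}$. To prove $\Cost_{N,r}(T)>Q$, it thus suffices to give a finite labeled family of instances on which some $T$-query adaptive tester has error at most $\eps/2$, while every $Q$-query $r$-round tester has error at least $1/2-15\gamma$.

Our outcome spaces are divided into public \emph{layers}. Public offsets, which we suppress, make the height ranges of the layers disjoint. A query may then be replaced by its intersection with the highest layer it meets, so we assume that each query lies in one layer. Unused outcomes form a bottom layer that is the same in all instances.

\paragraph{Construction of the hard family.}
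A \emph{gadget} has $n$ \emph{keys}. Each key has an independent uniform \emph{address} in $\{1,\dots,Z\}$, and there is an independent uniform \emph{target} address $J$. Every layer of the gadget is a copy of the key set, with heights equal to the addresses. The gadget's \emph{locator} is the pair $x_1<x_2$ of the two smallest keys with address $J$. Lemma~\ref{lem:ties} below supplies the values of $Z$.

Let $k:=2\lceil\log_2N\rceil$, so that a locator fits in $k$ bits. We take independent gadgets $0,\dots,r$ and add \emph{marks} to them.
\begin{itemize}
\item Gadget $r$ has one layer and $\lfloor N/2\rfloor$ keys. Its key $x_1$ has multiplier $1+b\delta$, where $b\in\{0,1\}$ is the label and $\delta\in(0,1]$.
\item Gadget $\ell$, for $1\le\ell<r$, has $k$ layers and $\lfloor N/(2rk)\rfloor$ keys. In layer $i$, the height of $x_1$ is raised or lowered by $1/3$ according to bit $i$ of the locator of gadget $\ell+1$.
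\item Gadget $0$ is marked in the same way. It has $k$ layers, two keys and $Z=1$, so its locator is known.
\end{itemize}
For large $N$ and $r\le\log_2N$, this uses at most $N$ outcomes. If a gadget has fewer than two keys at its target, give it a fixed default locator and no marks, and call the instance invalid. The hard family consists of the valid instances.

\begin{theorem}[Bounded-round lower bounds]
\label{thm:lower}
There are $c_\eps,C_\eps>0$ such that the following hold for $N\ge C_\eps$.
\begin{enumerate}
\item[(i)] Suppose that $r\le\log_2N$ and $T\ge C_\eps r\log N$, or that $r\le3$ and $T\ge C_\eps$. Then
\[
\Cost_{N,r}(T)\ge c_\eps\min\Bigl\{\frac{N^{1+1/r}T^{1/r}}{r^2},\ \frac{N^{1+1/(r-1)}}{\log^{11}N}\Bigr\},
\]
where the second entry is omitted for $r=1$.
\item[(ii)] If $r\ge1$ and $T\ge C_\eps r\log^2N$, then $\Cost_{N,r}(T)\ge c_\eps NT/(r\log^5N)$.
\end{enumerate}
\end{theorem}

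We prove (i) here for $T\ge C_\eps r\log N$. Appendix~\ref{app:short} treats smaller $T$ when $r\le3$, and Appendix~\ref{app:long} proves (ii).

\paragraph{Step 1: an adaptive tester follows the chain.}
Given the locator of gadget $\ell<r$, querying $\{x_1,x_2\}$ in each layer reveals the next locator. After $rk$ queries the tester knows the locator of gadget $r$. Another $O_\eps(\delta^{-2})$ queries to that pair determine $b$ with error at most $\eps/2$. We can therefore choose $\delta^2=\Theta_\eps(1/T)$ so that $T$ queries suffice.

\paragraph{Step 2: a random tie is hard to reach in few rounds.}
A query \emph{hits} a gadget if its largest address is $J$ and at least two of its keys have that address. The marks affect the response law only at hits.

\begin{lemma}[Hidden ties]
\label{lem:ties}
Let $s\ge1$ be an integer, $\tau\ge1$, $0<\eta\le1/2$ and $n\ge1/\eta$. There is a choice of $Z$ for which the following holds. If an $s$-round procedure makes at most
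\[
Q\le\frac{\eta^5}{16s^2}\,n(n\tau)^{1/s}
\]
queries to an unmarked gadget with $n$ keys, then with probability at least $1-7\eta$, two or more keys have address $J$ and fewer than $\tau$ queries are hits.
\end{lemma}

The proof is in Appendix~\ref{app:ties}. For gadget $r$ we take $s=r$, $\eta=\gamma$ and $\tau=\tau_0:=\max\{1,\gamma^2/\delta^2\}$. This permits $\Omega_\eps(r^{-2}N(NT)^{1/r})$ queries. For gadgets $1,\dots,r-1$ we take $s=r-1$, $\eta=\gamma/r$ and $\tau=1$. This permits $\Omega_\eps(r^{-9}k^{-2}N^{1+1/(r-1)})$ queries. For small enough $c_\eps$, the bound in (i) is below both numbers. Fix an $r$-round tester whose budget is at most that bound.

\paragraph{Step 3: each round advances one link.}
Draw the gadgets and a uniform label. In the \emph{delayed experiment}, gadget $\ell$ answers without its marks in rounds $1,\dots,\ell$, and with them afterward. Gadget $r$ never shows its mark, so the tester errs with probability exactly $1/2$.

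Outside gadget $\ell$, only the marks of gadget $\ell-1$ depend on gadget $\ell$. They first affect responses in round $\ell$, after the queries of that round have been chosen. So the queries of rounds $1,\dots,\ell$ depend on gadget $\ell$ only through its unmarked responses. Treating the other gadgets as private randomness, we may apply Lemma~\ref{lem:ties} to these queries.

Let $\mathcal E$ be the event that the instance is valid, no gadget $\ell\in\{1,\dots,r-1\}$ is hit in rounds $1,\dots,\ell$, and gadget $r$ is hit fewer than $\tau_0$ times. A union bound gives $\Pr_{\rm del}(\mathcal E)\ge1-14\gamma$.

\paragraph{Step 4: return to the real experiment.}
Fix a valid instance. In both the real and the delayed experiment, process the queries one at a time, and halt just before a query that would violate $\mathcal E$. The response laws of the two halted experiments differ only at hits on gadget $r$, and there are at most $\gamma^2/\delta^2$ of these. At a hit with $a\ge2$ highest keys, the KL divergence of the delayed response law relative to the real one is at most
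\[
\log\Bigl(1+\frac\delta a\Bigr)-\frac{\log(1+\delta)}{a}\le\frac{\delta-\log(1+\delta)}{a}\le\frac{\delta^2}{4}.
\]
By the chain rule and Pinsker's inequality, the halted experiments are within total variation $\gamma$. On this instance, therefore,
\[
\Pr\nolimits_{\rm real}(\text{error})\ge\Pr\nolimits_{\rm del}(\text{error and }\mathcal E)-\gamma.
\]
Averaged over all instances, the probability on the right is at least $1/2-14\gamma$, and invalid instances contribute nothing to it. Some valid instance thus has real error at least $1/2-15\gamma$. \qed

\paragraph{The lower bounds in Theorem~\ref{thm:main}.}
Again let $X=N(NT)^{1/r}$ and $Y=NT/r$. For (a), Theorem~\ref{thm:lower}(ii) gives $\widetilde\Omega_\eps(Y)$. There are three cases for $X$.
\begin{itemize}
\item If $r>\log_2N$, then $X\le2N(1+T/r)\le4Y$.
\item If $r\le\log_2N$ and $T^{r-1}>N$, then $X\le NT\le Y\log_2N$.
\item Otherwise $r=1$ or $X\le N^{1+1/(r-1)}$, and Theorem~\ref{thm:lower}(i) gives $\widetilde\Omega_\eps(X)$.
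\end{itemize}
The bound on the gap follows by taking $T=\lceil Cr\log^2N\rceil$.

In (b) with $r\ge2$, we have $X\le N^{1+1/(r-1)}N^{-\alpha/(r(r-1))}$. For large $N$, the first entry of the minimum in Theorem~\ref{thm:lower}(i) is then the smaller one. Part (c) follows from (b) with $T=\lceil C\rceil$ for $r\le3$ and $T=\lceil Cr\log N\rceil$ otherwise. \qed

\section{Scope and Limitations}

Two quantitative questions remain. We have not determined the powers of $\log N$ in Theorem~\ref{thm:main}(a). For fixed $r\ge4$, our bounds on the gap differ by a factor $(\log N)^{1-1/r}$, because the adaptive tester reads each pointer one bit at a time. Appendix~\ref{app:short} builds pointers that are read with constantly many queries, but we can prove that they stay hidden only for two rounds.

For $r\ge2$ our simulator queries events with more than two outcomes, whereas Xu's one-round simulator uses only pairs. As in that work, we assume exact conditional access to a fixed distribution and count only queries. The hard instances have very large ratios between masses, and natural testing problems can have much smaller gaps.

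\subsection*{Reproducibility statement}

The appendices complete all proofs. Apart from standard inequalities, the only result used without proof is Huber's Bernoulli factory, stated in Appendix~\ref{app:many}.

\appendix

\section{Proof of the Scaffold Lemma}
\label{app:scaffold}

The proof rests on two known features of quicksort, which we reprove in the form we need. Its cost is controlled on any fixed tournament \citep{ailon2008}, and its errors on nearly equal items do not accumulate \citep{acharya2018}.

\begin{proof}[Proof of Lemma~\ref{lem:scaffold}]
\emph{Two tests for a pair.} Let $\sigma:=16W^{1/8}$. For the analysis, draw the results of the following tests in advance for all pairs. The procedure pays only for the results it reads.

The \emph{comparison} of $x$ and $y$ is a majority vote over an odd number $K$ of queries to $\{x,y\}$. If $P(x)>\sigma P(y)$, then $x$ loses with probability at most $(4/\sigma)^{K/2}\le W^{-K/16}$. The \emph{ratio test} makes $O(\sigma\lambda\log N)$ further queries and declares $x\ll y$ if the frequency of $x$ is below $1/(5\sigma)$. Take $K=O(\lambda\log N/\log W)$. By Chernoff and union bounds, with probability at least $1-\rho/2$ all pairs satisfy
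\begin{equation}
\label{eq:good}
x\text{ loses to }y\ \Rightarrow\ P(x)\le\sigma P(y),
\qquad
P(y)\ge8\sigma P(x)\ \Rightarrow\ x\ll y\ \Rightarrow\ P(y)\ge2\sigma P(x).
\end{equation}
Fix the test results. The cost analysis holds whatever they are.

\emph{Quicksort in continuous time.} Give each outcome an independent exponential clock of rate $1$, and start with the single bucket $\X$. When its clock rings, an outcome $z$ becomes a \emph{pivot}. Its bucket is replaced, in order, by the bucket of members that lose to $z$, the pivot $z$, and the bucket of members that beat $z$. The state is thus an alternating list of possibly empty buckets and pivots. We stop at time $1/W$.

Let $\Phi(t):=\sum_B|B|(|B|-1)$, summed over the buckets at time $t$, and let $\phi(t):=\E\Phi(t)$. In a tournament, each triple has at most one member that beats the other two and at most one that loses to them. Summing over the possible pivots, a bucket of size $n$ therefore decreases $\Phi$ at expected rate at least
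\[
n\cdot n(n-1)-4\binom n3\ge\frac{n^2(n-1)}3.
\]
Cauchy--Schwarz gives $\Phi^2\le N\sum_B|B|^2(|B|-1)$. By Jensen's inequality, $\phi'\le-\phi^2/(3N)$, and so
\begin{equation}
\label{eq:phi}
\phi(t)\le\min\{N^2,\,3N/t\}.
\end{equation}

\emph{Implementation in $s$ rounds.} Let $d:=(N/W)^{1/s}$, $t_0:=0$ and $t_\ell:=d^\ell/N$ for $1\le\ell\le s$, so that $t_s=1/W$. In round $\ell$, compare every outcome whose clock lies in $(t_{\ell-1},t_\ell]$ with all other members of its bucket at time $t_{\ell-1}$. This determines the process up to time $t_\ell$. If both outcomes of a compared pair have clocks at most $1/W$, also run their ratio test in that round.

By memorylessness and \eqref{eq:phi}, round $\ell$ has at most $t_\ell\phi(t_{\ell-1})\le3Nd$ comparisons and $3Nd/W$ ratio tests in expectation. Since $\sigma/W=O(1/\log W)$, the expected number of queries is $O(\lambda sNd\log N/\log W)$.

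Run $\lceil\log_2(2/\rho)\rceil$ copies in parallel, with independent clocks. Abandon a copy if it would exceed four times the bound on its expected cost, or if it ends with $\Phi(1/W)>12NW$. By Markov's inequality each copy survives with probability at least $1/2$, so some copy survives except with probability $\rho/2$. Its buckets satisfy $\sum_B|B|^2\le13NW$, and the total cost is as claimed.

\emph{Choosing the hubs.} Assume \eqref{eq:good}. Say that $x$ \emph{precedes} $y$ if it lies in an earlier entry of the final list. They were then separated by a pivot $z$, possibly $x$ or $y$ itself, with $P(x)\le\sigma P(z)$ and $P(z)\le\sigma P(y)$. In particular $P(x)\le\sigma^2P(y)$.

If $x$ and $y$ are both pivots, the ratio tests between $z$ and each of them (other than $z$ itself) have been run. Say that $y$ \emph{dominates} $x$ if $x\ll z$ or $z\ll y$. By \eqref{eq:good}, domination implies $P(y)\ge2P(x)$, and its absence implies $P(y)\le64\sigma^2P(x)$.

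Let $E_0=B_0$ be the first bucket and $c_1$ the first pivot of the list. Let $c_{j+1}$ be the first pivot after $c_j$ that dominates $c_j$, for as long as such pivots exist. Let $E_j$ contain everything from $c_j$ up to but excluding $c_{j+1}$, or up to the end of the list for the last hub. Let $B_j$ be the last bucket in this stretch.

We check \eqref{eq:scaffold} with $R:=64\sigma^4=O(\sqrt W)$.
\begin{itemize}
\item Every $x\in E_j$ equals or is preceded by $c_j$, so $P(x)\ge P(c_j)/\sigma^2$.
\item Every $x\in E_j\setminus B_j$ equals or precedes the last pivot $y$ of $E_j$. This pivot equals $c_j$ or does not dominate it. Hence $P(x)\le\sigma^2P(y)\le64\sigma^4P(c_j)$.
\item Every $x\in E_i$ with $i<j$ precedes $c_{i+1}$, so $P(x)\le\sigma^2P(c_{i+1})\le2\sigma^22^{i-j}P(c_j)$.
\end{itemize}
This proves (i).

For (ii), take $W=2$ and $s=\lceil\log_2N\rceil$, so that $d\le2$ and $\sigma=O(1)$. Add a final round that compares all pairs within each remaining bucket. By \eqref{eq:phi}, there are at most $6N$ such pairs in expectation. Run the ratio test on every pair compared in any round. We can now continue the process until every outcome is a pivot, so all buckets are empty. Each round has expected cost $O(\lambda N\log N)$, and the rest of the argument is unchanged.
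\end{proof}

\section{Proof of the Many-Round Simulation}
\label{app:many}

We first reduce all events to a \emph{dictionary} of $O(N\log N)$ events, at an expected cost of $O(\log N)$ queries per sample. We then keep a stock of samples for each dictionary event and spend a round only when a stock is empty.

We use Theorem~1 of \citet{huber2016}. Given $C>1$ and $\xi\in(0,1)$, there is an algorithm that, from flips of a coin of unknown bias $p\le(1-\xi)/C$, produces one flip of bias exactly $Cp$, using at most $9.5C/\xi$ flips in expectation.

\begin{lemma}[Ratio coins]
\label{lem:coin}
Let $S,S'$ be disjoint nonempty events, and let $\kappa\in(0,1)$ be a known number with $v:=\kappa P(S)/P(S')\le1/4$. A coin of bias $v$ can be flipped with $O(1/\kappa)$ expected queries to $S\cup S'$.
\end{lemma}

\begin{proof}
Query $S\cup S'$ repeatedly. On a response in $S'$, stop with tails. On a response in $S$, stop with heads with probability $\kappa$. This takes at most $1/\kappa$ queries in expectation and has bias $p=v/(1+v)\le1/5$. Following \citet{nacu2005}, expand
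\[
v=\frac p{1-p}=\sum_{i\ge1}2^{-i}(2p)^i.
\]
Draw $i$ with probability $2^{-i}$, and report heads if $i$ independent flips of bias $2p$ are all heads. Huber's algorithm with $C=2$ and $\xi=1/2$ supplies these flips.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}(ii)]
\emph{The dictionary.} Let $h:=\lceil\log_2N\rceil$. Obtain a scaffold with empty buckets from Lemma~\ref{lem:scaffold}(ii), with failure probability $\rho/4$. Masses within a level then differ by a factor at most $R^2$. By \eqref{eq:scaffold}, the set $U_j:=\bigcup_{i<j-h}E_i$ has $P(U_j)\le RP(c_j)$.

For $\max\{1,j-h\}\le i\le j$, we find a nonempty $S_{ij}\subseteq E_i$ such that
\begin{equation}
\label{eq:S}
P(S_{ij})\le4R^2P(c_j),\qquad\text{and}\qquad S_{ij}=E_i\ \text{ or }\ P(S_{ij})\ge P(c_j)/2.
\end{equation}
Take $S_{jj}=\{c_j\}$. For $i<j$, fix nested subsets of $E_i$ of sizes $1,2,4,\dots$, ending with $E_i$. The first has mass at most $RP(c_j)$, and each later one has at most $2R^2$ times the mass of its predecessor. Compare each subset $S$ with $c_j$ by a majority vote over $O(\lambda\log N)$ queries to $S\cup\{c_j\}$. Let $S_{ij}$ be the first winner, or $E_i$ if there is none. Except with probability $\rho/4$, all votes between masses differing by a factor of at least $2$ are correct, which gives \eqref{eq:S}. There are at most $hN$ votes, all taken in one round.

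The dictionary consists of the pairs $\{x,c_i\}$ with $x\in E_i$, together with the nonempty sets among $S_{ij}$, $S_{ij}\cup\{c_j\}$, $U_j$ and $U_j\cup\{c_j\}$. It has $O(N\log N)$ members. So far we have used $h+2$ rounds and $O_\rho(N\log^2N)$ queries.

\emph{Sampling from the dictionary.} Assume these steps succeeded. Let $A$ have level $j$, and put $u(S):=P(S)/P(c_j)$ and $\kappa:=1/(16R^2)$. We use rejection sampling in the style of the Bernoulli race of \citet{dughmi2017}. Give each $y\in A\cap E_i$ with $i\ge j-h$ the weight $1/|S_{ij}|$. Give the symbol $U_j$ weight $1$ if $U_j\ne\varnothing$. Let $\Xi$ be the total weight. A trial makes a proposal in proportion to these weights.
\begin{itemize}
\item If $y\in E_i$ is proposed, draw $z\sim P_{S_{ij}}$. Output $y$ if three independent coins, of biases $\kappa P(y)/P(c_i)$, $\kappa P(c_i)/P(z)$ and $\kappa P(S_{ij})/P(c_j)$, all show heads.
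\item If $U_j$ is proposed, draw $y\sim P_{U_j}$. Output $y$ if $y\in A$ and two independent coins, of biases $\kappa P(U_j)/P(c_j)$ and $\kappa^2$, both show heads.
\end{itemize}
Lemma~\ref{lem:coin} provides each coin with $O(1)$ expected dictionary queries. A coin whose two sets coincide has the known bias $\kappa$ and needs none.

Since $\E[1/P(z)]=|S_{ij}|/P(S_{ij})$, a trial outputs every $y\in A$ with probability $\kappa^3u(y)/\Xi$. The total weight of $A\cap E_i$ is at most $1$ if $S_{ij}=E_i$. Otherwise it is at most $R^2P(A\cap E_i)/P(S_{ij})\le2R^2u(A\cap E_i)$, by \eqref{eq:S}. Thus
\[
\Xi\le h+2+2R^2u(A).
\]
As $u(A)\ge1/R$, a trial succeeds with probability $\Omega(1/\log N)$. By Wald's identity, repeating trials gives an exact sample of $P_A$ with $O(\log N)$ expected dictionary queries.

\emph{Refilling on demand.} By Markov's inequality, the whole policy can be run with at most $n_0=O_\rho(T\log N)$ dictionary queries, except with probability $\rho/2$. We give up if it asks for more. There remain $q:=r-h-2\ge r/2$ rounds. Let $g:=\lceil n_0/q\rceil$. In the first of these rounds, collect $g$ samples from every dictionary event. Then run the policy. Whenever it requests an event whose stock is empty, spend a round on $g$ more samples of that event.

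Each refill follows the consumption of a separate batch of $g$ samples. So there are at most $\lfloor(n_0-1)/g\rfloor\le q-1$ refills, and they cost at most $n_0$ queries in total. The initial stock costs $O(gN\log N)=O_\rho((N+NT/r)\log^2N)$ queries. The failure probabilities sum to at most $\rho$.
\end{proof}

\section{Proof of the Hidden-Ties Lemma}
\label{app:ties}

\begin{proof}[Proof of Lemma~\ref{lem:ties}]
Put $m:=\eta n$, $y:=(m\tau)^{1/s}$ and $\beta:=\eta/s$. The hypothesis implies
\begin{equation}
\label{eq:Q}
Q\le\eta\beta^2my/16.
\end{equation}
We will choose $Z\in[m/2,m]$. The number of keys with address $J$ is then binomial with mean $\mu\ge1/\eta\ge2$. By Chebyshev's inequality it is at most $1$ with probability at most $\mu/(\mu-1)^2\le4\eta$. It remains to show that $\tau$ or more hits occur with probability at most $3\eta$. Since the gadget is unmarked, $J$ is independent of the addresses and of the whole execution.

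If $y<2\tau/\beta$, take $Z=\lfloor m\rfloor$. The expected number of hits is at most $Q/Z\le\eta\tau$, and Markov's inequality finishes the proof.

Assume now that $y\ge2\tau/\beta$. Set
\[
d_1=\dots=d_{s-1}:=\lfloor y\rfloor\ge\frac y2,
\qquad
d_s:=\Bigl\lfloor\frac m{\lfloor y\rfloor^{s-1}}\Bigr\rfloor\ge\Bigl\lfloor\frac y\tau\Bigr\rfloor\ge\frac y{2\tau},
\qquad
Z:=\prod_{\ell=1}^sd_\ell.
\]
Then $Z\in[m/2,m]$ and every $d_\ell\ge1/\beta$. Write addresses as strings of $s$ digits in lexicographic order, where digit $\ell$ takes $d_\ell$ values. Call the top $\lceil\beta d_\ell\rceil$ values of digit $\ell$ \emph{high}. They form a fraction between $\beta$ and $2\beta$ of its values. An address is \emph{interior} if none of its digits is high. Thus $J$ is interior except with probability $2\eta$.

\emph{Revealing the addresses.} After the queries of round $\ell$ are chosen, reveal digit $\ell$ of every key. Then consider each query of this round. If two or more of its keys share its largest prefix of length $\ell$, the query \emph{exposes} those keys, and we reveal their full addresses. The revealed data determine the highest keys of each query, so the responses can be generated from these data and independent coins. Given everything revealed so far and the responses, the remaining digits are independent and uniform.

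\emph{Few interior keys are exposed.} Condition on the past before round $\ell$, and fix a query of that round. Call a key \emph{new} if it was not exposed in an earlier round. Let $A'$ be the set of keys of the query that have its largest prefix of length $\ell-1$, and suppose that $a$ of them are new.

Suppose the query exposes a new key $x$ with an interior address. Then $x\in A'$, and its digit $\ell$ is maximal in $A'$ and not high. Hence none of the other $a-1$ new keys of $A'$ has a high digit $\ell$, which has probability at most $(1-\beta)^{a-1}$. Moreover, the digit of $x$ equals the largest digit $\ell$ among the other keys of $A'$. Given the other digits, this has probability at most $1/d_\ell$. Summing over $x$, the expected number of new interior keys exposed by the query is at most
\begin{equation}
\label{eq:expose}
\frac{a(1-\beta)^{a-1}}{d_\ell}\le\frac1{\beta d_\ell}.
\end{equation}

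\emph{Counting hits.} By \eqref{eq:expose}, rounds $1,\dots,s-1$ expose at most $2Q/(\beta y)$ interior keys in expectation. By \eqref{eq:Q}, the probability that one of them has address $J$ is at most $2Q/(\beta yZ)\le\eta/2$.

Suppose that $J$ is interior and that this event does not occur. A hit exposes keys with address $J$, so there is no hit before round $s$. Every hit in round $s$ exposes a new interior key with address $J$. By \eqref{eq:expose} and \eqref{eq:Q}, the expected number of queries in round $s$ that expose such a key is at most
\[
\frac{Q}{\beta d_sZ}\le\frac{4Q\tau}{\beta ym}\le\frac{\eta\tau}2.
\]
Markov's inequality bounds the probability of $\tau$ or more such queries by $\eta/2$. The three failure probabilities sum to at most $3\eta$.
\end{proof}

\section{Proof of the Lower Bound for Small Budgets}
\label{app:short}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(i) for $r\le3$ and $T=O_\eps(\log N)$]
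The budget to be ruled out is $Q=O_\eps(N^{1+1/r}\log N)$. We keep gadget $r$ and replace gadgets $0,\dots,r-1$ by gadgets that can be read with $40$ queries each.

\emph{The gadgets.} Let $q:=\lceil N^{1/20}\rceil$. Every locator will have at most $N^2$ possible values, so it has $40$ digits in base $q$. Each new gadget has $40$ layers, which are copies of one set with the same base heights. Its locator specifies a list $S$ of $q$ points of equal base height. In layer $i$, the point of $S$ indexed by digit $i$ of the next locator is lowered by $1/3$, and the rest of $S$ is lowered by $2/3$. One query to $S$ reveals that digit. We use those of the following gadgets whose index is less than $r$.
\begin{itemize}
\item In gadget $0$, a layer is the public list $S$ itself.
\item In gadget $1$, a layer is $\mathbb F_p$ for a prime $p\in[N/480,N/240]$, with constant base height.
\item In gadget $2$, a layer is $\mathbb F_p^2$ for a prime $p$ with $p^2\in[N/960,N/240]$.
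\end{itemize}
In gadgets $1$ and $2$, the locator is a uniform pair $(x,d)$ of points with $d\ne0$, and $S=(x+id)_{0\le i<q}$. In gadget $2$, the $p$ lines parallel to $d$ receive the base heights $1,\dots,p$ in uniformly random order. The new gadgets use at most $N/2$ outcomes. The adaptive tester makes at most $120+O_\eps(\delta^{-2})$ queries, so we may take $\delta^2=\Theta_\eps(1/T)$ whenever $T\ge C_\eps$.

\emph{The delayed experiment.} Gadget $1$ in round $1$, and gadget $2$ in round $2$, lower all of $S$ by $2/3$. Gadget $2$ in round $1$ lowers nothing. These rules apply only to the new gadgets; gadget $r$ stays unmarked. As before, the queries of rounds $1,\dots,\ell$ depend on gadget $\ell$ only through its delayed responses. For the new gadgets, we replace hits by the following \emph{alarms}.

\emph{Gadget $1$, round $1$.} Raise an alarm if a query has at least two points and is contained in $S$. Otherwise the real and delayed response laws agree. Two fixed distinct points both lie in $S$ with probability at most $q^2/(p(p-1))$. This gadget is used only when $r\ge2$, so the total probability of an alarm is $O_\eps(N^{3/2+1/10-2}\log N)=o(1)$.

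\emph{Gadget $2$, round $1$.} The \emph{top line} of a query is the highest line parallel to $d$ that it meets. Raise an alarm if the query has at least two points on its top line and the delayed response lies in $S$. If the top line has a single point of the query, both experiments return it. Otherwise, a delayed response conditioned to lie outside $S$ has exactly the real law. We may therefore generate the real response by drawing the delayed one and redrawing only on an alarm.

The line containing $S$ has height at most $(1-\gamma)p$, except with probability $\gamma+1/p$. Fix a query $A$ and an integer $t<|A|$. If $A$ meets exactly $t$ lines in some direction, then two of any fixed $t+1$ points of $A$ determine that direction. So at most $\binom{t+1}2$ of the $p+1$ directions have this property. For such a direction, all $t$ lines have height at most $(1-\gamma)p$ with probability at most $(1-\gamma)^t$. Given the direction, the base heights and the delayed response, $x$ is uniform, so the response lies in $S$ with probability $q/p^2$. Hence the probability that $A$ raises an alarm while the line of $S$ has height at most $(1-\gamma)p$ is at most
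\[
\frac q{p^2}\cdot\frac1{p+1}\sum_{t\ge1}\binom{t+1}2(1-\gamma)^t\le\frac q{\gamma^3p^3}.
\]

\emph{Gadget $2$, round $2$.} Raise an alarm if a query has at least two points on its top line and all of these lie in $S$. Otherwise the two response laws agree. Given the direction, the base heights and the queries of round $2$, the pair $(x,d)$ is uniform over $p^2(p-1)$ values. Two fixed points therefore both lie in $S$ with probability at most $q^2/(p^2(p-1))$.

Gadget $2$ is replaced only when $r=3$. Its alarms thus have total probability at most
\[
\gamma+1/p+O_\eps(N^{4/3+1/10-3/2}\log N)=\gamma+o(1).
\]
For large $N$, all alarms together have probability at most $7\gamma$. Redefine $\mathcal E$ to exclude alarms in place of early hits, and halt both experiments at the first alarm. Step~4 of Section~\ref{sec:lower} then applies unchanged.
\end{proof}

\section{Proof of the Many-Round Lower Bound}
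\label{app:long}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(ii)]
A \emph{coin} is a layer with two outcomes of equal height and multipliers $1+\delta$ and $1-\delta$, where $\delta\le1/2$. The order of the multipliers stores one bit. Only a query to both outcomes, called a \emph{flip}, is informative. The KL divergence between the two laws of a flip is $\delta\log\frac{1+\delta}{1-\delta}\le4\delta^2$.

Put $k:=\lceil\log_2N\rceil+1$, $n:=\lfloor N/(2k)\rfloor$ and $h:=\lceil r/\gamma\rceil$. If $h>n$, then $N/r=O_\eps(\log N)$, and a bound of $\Omega_\eps(T)$ is enough. By Pinsker's inequality, a single coin storing the label, with a suitable $\delta^2=\Theta_\eps(1/T)$, gives this bound. So assume $h\le n$.

\emph{The family.} Form $n$ \emph{cells} of $k$ coins each. Cell $i$ stores $f(i)$ and $g(i)$, where $f$ is a uniform cyclic permutation of the $n$ cells and the $g(i)$ are independent uniform bits. The label is
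\[
b:=g(1)\oplus g(f(1))\oplus\dots\oplus g(f^{h-1}(1)).
\]
An adaptive tester follows $f$ and decodes $hk$ coins by majority vote. It has error at most $\eps/2$ with $O_\eps(r\delta^{-2}\log^2N)$ flips. We choose $\delta^2=\Theta_\eps(r\log^2N/T)$ so that $T$ flips suffice.

\emph{Reading cells exactly.} Consider an $r$-round procedure that can read whole cells without noise, and reads at most $n/2$ of them. The known arcs $i\to f(i)$ partition the cells into directed paths. Let $V$ be the least $t\ge0$ for which $f^t(1)$ is unread, and call $f^V(1)$ the frontier.

Within each round, process the frontier last if it is read at all. The other reads leave $V$ unchanged. When the frontier is read, its successor is uniform among the first cells of the other paths. There are at least $n/2$ such paths, with at most $n$ cells in total, and $V$ grows by the number of cells in the chosen path. So each round increases $V$ by at most $2$ in expectation, and at the end $\Pr(V\ge h)\le2r/h\le2\gamma$. If $V<h$, the label contains an unread bit of $g$ and is uniform given everything read. The procedure therefore errs with probability at least $1/2-\gamma$.

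\emph{Simulating flips by reads.} Let $K:=\lfloor\gamma^2/(2k^2\delta^2)\rfloor$. By Pinsker's inequality, the two laws of the first $K$ flips of a coin are within total variation $\gamma/k$. They can therefore be written as $(1-\gamma/k)\nu+(\gamma/k)\nu_\pm$, where $\nu$ does not depend on the stored bit.

Flag each coin independently with probability $\gamma/k$. Generate the first $K$ flips of an unflagged coin from $\nu$, without reading its cell. Read a cell in the first round in which the tester flips one of its flagged coins, or flips one of its coins for the $(K+1)$st time. Use $\nu_\pm$ for the first $K$ flips of a flagged coin, and the true law for all flips after the $K$th. This reproduces the tester's view exactly and uses no extra rounds.

At most $n/4$ cells contain a flagged coin, except with probability $4\gamma$. If the tester has budget $Q\le n(K+1)/4$, at most $n/4$ further cells are read. Aborting when too many cells are flagged gives a procedure of the kind just analyzed. The tester thus has average error at least $1/2-5\gamma$. Finally,
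\[
\frac{n(K+1)}4\ge\frac{\gamma^2n}{8k^2\delta^2}=\Omega_\eps\Bigl(\frac{NT}{r\log^5N}\Bigr).\qedhere
\]
\end{proof}

\end{document}
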